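# Conditional Probability of Co-occurrence Exists in Every Realization of a Law If and Only If the Law Has a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional probability of co-occurrence is a kernel, and on general measurable spaces it need not exist. Wang and Yu give two sufficient conditions. One is compactness of a marginal, which depends on the state space. The other is a density with respect to the product of the marginals, which depends only on the probabilities of co-occurrence. We ask whether any weaker condition of the second kind suffices, and show that none does. Every joint law has a realization in which the conditional probability of co-occurrence with an event exists exactly when that co-occurrence has a density. On Polish spaces it is obtained by restricting one variable to a set of full outer measure. The main step is a theorem on singular kernels: some set of full outer measure is null for a family of their values that itself has full outer measure. This is easy under the continuum hypothesis. We prove it in ZFC, with no assumption on the size of the supports.

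## 1 Introduction

Co-occurrence data record which events happen together, and a model for such data assigns probabilities to these joint occurrences. The probabilities do not determine the state spaces. A random text, image or trajectory can be placed in many measurable spaces without changing any probability of co-occurrence. This freedom is harmless for ordinary expectations. It matters for conditioning, because a regular conditional probability may exist on one state space and fail to exist on another.

Wang and Yu [16] develop a calculus of conditional probability of co-occurrence on arbitrary measurable spaces. Their transformation rules and their conditional $E$-integrals assume that certain kernels exist, and they give two ways to secure this. The first requires the target to be countably generated with a compact law [16, Theorems 2.8 and 2.11]. The second requires the joint law to have a density with respect to the product of its marginals [16, Theorem 4.3]. Only the second can be checked without knowing the state spaces. This leads to the question studied here.

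*For which joint laws does the existence of conditional probability follow from the probabilities of co-occurrence alone?*

The opposite question, in which the space is fixed and the joint law varies, is well understood. Pachl [13] characterized compact measures by a disintegration property. Faden [7], Blackwell and Maitra [2], and Maitra and Ramakrishnan [11] gave necessary and sufficient conditions in terms of perfectness and absolute measurability; see also [3, Chapter 10]. These results construct a bad joint law on a given bad space. We need a bad space for a given joint law.

Such spaces are known for particular laws. Dieudonné's example [4] handles the diagonal law $X_1=X_2$. Sierpiński's nonmeasurable plane set [14] handles conditional laws carried by lines. Elekes and Steprāns [6] constructed a non-null set of reals that is null for every translate of a measure carried by a suitably thin Cantor set. All of these use the smallness of the supports. Under the continuum hypothesis, a Sierpiński set [15] handles all atomless singular measures at once. Without that hypothesis the usual transfinite construction breaks down, since fewer than continuum many translates of a compact null set can cover the line [5].

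*Contributions.* We answer the question in ZFC for arbitrary measurable spaces: the density condition is necessary as well as sufficient (Corollary 4.1). More precisely, every law of a pair has one realization in which conditioning fails on the whole singular part (Theorem 4.1). Both statements rest on Theorem 3.1, which applies to every singular kernel.

The proof does not try to avoid the supports of the kernel. It removes from each support a further set, null for the corresponding measure, and shows that few of the reduced supports cannot cover a set of positive measure. The finite estimate behind this uses Finner's inequality [8], in the manner of tail bounds for read-$k$ families [9]. The infinite part combines a covering argument of the kind used for cardinal invariants [1] with Sierpiński's device of comparing ranks in a well-ordering.

*Outline.* Section 2 defines realizations and records the sufficiency of a density. Section 3 states the theorem on singular kernels. Section 4 gives the characterization. Appendix A contains auxiliary lemmas, and Appendix B contains the proofs of the results in the main text.

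## 2 Probability of Co-occurrence and Its Realizations

### 2.1 Notation

Let $(\Omega,\mathscr F,P)$ be a probability space, and let $X_i$, $i\in I$, be finitely many random objects with values in measurable spaces $(\Omega_i,\mathscr F_i)$. As in [16], $X_I=(X_i)_{i\in I}$, its law is $P[X_I]$, and events listed inside square brackets are intersected. For $A\in\mathscr F$, the finite measure $P[X_1,X_2;A]$ is given by $B\mapsto P[(X_1,X_2)\in B,\ A]$.

A set is *thick* for a probability measure if it meets every measurable set of positive measure. The measure then induces a probability on the trace $\sigma$-field of that set. For an arbitrary set $S$, the equation $\nu(S)=0$ means that $S$ has outer measure zero.

A *cube* is a space $\{0,1\}^\Lambda$ with the product $\sigma$-field. We write $\mathbb T=\mathbb R/\mathbb Z$, $\lambda$ for Lebesgue measure on $\mathbb T$, and $\mathfrak c=2^{\aleph_0}$. Standard facts on Borel and analytic sets are taken from [10].

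### 2.2 Definitions and Theorems

**Definition 2.1.** Let $A\in\mathscr F$. The *conditional probability of co-occurrence* $P[X_2,A\,|\,X_1]$ is a finite kernel $k$ from $(\Omega_1,\mathscr F_1)$ to $(\Omega_2,\mathscr F_2)$ such that
$$\int_{A_1}k(x,A_2)\,P[X_1](dx)=P[X_1\in A_1,\ X_2\in A_2,\ A],\qquad A_1\in\mathscr F_1,\ A_2\in\mathscr F_2 .$$
For $A=\Omega$ it is written $P[X_2|X_1]$.

**Comment 2.1.** Definition 2.11 of [16] also allows an event $B$ in the condition. By [16, Theorem 3.2], $P[X_2,A\,|\,X_1,B]$ exists if and only if $P[X_2,A\cap B\,|\,X_1]$ does. So Definition 2.1 covers every case.

**Definition 2.2.** The law $P[X_I]$ *has a density* if $P[X_I]\ll\prod_{i\in I}P[X_i]$. The measure $P[X_1,X_2;A]$ *has a density* if it is absolutely continuous with respect to $P[X_1]\times P[X_2]$.

**Definition 2.3.** Let $X_i'$, $i\in I$, be random objects on $(\Omega',\mathscr F',P')$ with values in $(\Omega_i',\mathscr F_i')$. They form a *realization* of $X_I$ if there are families $(A_{ij})_{j\in\Lambda_i}$ generating $\mathscr F_i$ and $(A'_{ij})_{j\in\Lambda_i}$ generating $\mathscr F_i'$ such that
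$$P[X_i\in A_{ij},\ j\in F_i,\ i\in I]=P'[X_i'\in A'_{ij},\ j\in F_i,\ i\in I]$$
for all finite sets $F_i\subset\Lambda_i$.

**Comment 2.2.** (i) If $S_i\subset\Omega_i$ and $\prod_iS_i$ is thick for $P[X_I]$, then the coordinate maps on $\prod_iS_i$ form a realization.

(ii) The maps $\Phi_i=(\mathbf 1_{A_{ij}})_{j\in\Lambda_i}$ give a realization $(\Phi_i(X_i))_{i\in I}$ with values in cubes.

The following theorem is the known direction. Its second part is essentially [16, Theorem 4.3].

**Theorem 2.1.**
1. The law $P[X_I]$ has a density if and only if the law of any one of its realizations does.
2. If $P[X_1,X_2;A]$ has a density, then $P[X_2,A\,|\,X_1]$ exists.

## 3 Thick Sets That Are Null for a Singular Kernel

**Theorem 3.1.** Let $\alpha$ and $\beta$ be Borel probability measures on Polish spaces $\Omega_1$ and $\Omega_2$. Let $(\nu_x)_{x\in\Omega_1}$ be a finite kernel from $\Omega_1$ to $\Omega_2$ with $\nu_x\perp\beta$ for every $x$. Then there are an $\alpha$-thick set $T\subset\Omega_1$ and a $\beta$-thick set $S\subset\Omega_2$ such that
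$$\nu_x(S)=0\qquad\text{for every }x\in T .$$

**Corollary 3.1.** A Borel probability measure $\nu$ on $\mathbb R^d$ is singular if and only if there are sets $S,T\subset\mathbb R^d$ of full outer Lebesgue measure such that $\nu(S-t)=0$ for every $t\in T$.

**Comment 3.1.** The theorem of Elekes and Steprāns [6] treats all translates of a specially chosen measure. Corollary 3.1 treats a thick set of translates of every singular measure. In Theorem 3.1 one cannot ask for $T$ to be conull, as $\nu_x=\delta_x$ shows. We do not settle whether $T$ can be taken conull in ZFC when every $\nu_x$ is atomless. A thick set is enough for Section 4.

## 4 The Existence of Conditional Probability of Co-occurrence in All Realizations

**Theorem 4.1.** Every pair $(X_1,X_2)$ has a realization $(X_1',X_2')$ on a probability space $(\Omega',\mathscr F',P')$ such that, for every $A\in\mathscr F'$,
$$P'[X_2',A\,|\,X_1']\ \text{exists}\iff P'[X_1',X_2';A]\ \text{has a density}.$$
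If $\Omega_1$ and $\Omega_2$ are both Polish, or both cubes, then one can keep $\Omega_1$ and replace $\Omega_2$ by a thick subset.

**Corollary 4.1.** Let $I=\{1,\dots,n\}$. The following are equivalent.
1. $P[X_I]$ has a density.
2. In every realization, $P'[X'_{I_2}|X'_{I_1}]$ exists for all disjoint nonempty $I_1,I_2\subset I$.
3. In every realization, $P'[X_j'|X_1',\dots,X_{j-1}']$ exists for $j=2,\dots,n$.

**Comment 4.1.** (i) For $n=2$, the kernel $P[X_2|X_1]$ exists in every realization if and only if $P[X_1|X_2]$ does. On fixed spaces there is no such symmetry.

(ii) The conditional $E$-integral of [16, Definition 6.1] is defined through these kernels. Thus all such integrals are defined independently of the state spaces exactly for laws with a density.

(iii) Let $X_1$ and $X_2$ be the two coordinate sequences of i.i.d. standard Gaussian pairs with correlation $r\ne0$. By the law of large numbers, their joint law is singular to the product of its marginals. Hence there is a thick set $S\subset\mathbb R^{\mathbb N}$ such that, on $\mathbb R^{\mathbb N}\times S$, the kernel $P[X_2,A\,|\,X_1]$ exists for no event $A$ of positive probability.

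## Appendix A: Auxiliary Lemmas

**Lemma A.1.**
1. A measurable map sends thick sets to sets that are thick for the image measure.
2. Let $r$ be a Borel map between Polish spaces, or the projection of a cube onto countably many coordinates. If $S$ is thick for $r_*\mu$, then $r^{-1}(S)$ is thick for $\mu$.

*Proof.* Part 1 is immediate. For part 2, let $\mu(B)>0$. The set $r(B)$ is analytic; in the case of a cube, this is because $B$ depends on countably many coordinates. So $r(B)$ is measurable for the completion of $r_*\mu$, with measure at least $\mu(B)$. Hence it meets $S$. ∎

The next two lemmas are quoted.

**Lemma A.2** (Finner [8]). Let $(\xi_v)_{v\in D}$ be finitely many independent random variables. Let $f_1,\dots,f_n\ge0$, where $f_i$ is a function of $(\xi_v)_{v\in D_i}$. If $p_i>0$ and $\sum_{i:\,v\in D_i}p_i\le1$ for every $v$, then
$$E\prod_if_i^{p_i}\le\prod_i(Ef_i)^{p_i}.$$

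**Lemma A.3** (Mycielski [12]). Let $\sigma$ be an atomless probability measure on a standard Borel space, and let $\Xi$ be a $\sigma\times\sigma$-null set. Then there is a set of cardinality $\mathfrak c$ in which no two distinct points form a pair in $\Xi$.

The following lemma is the finite core of the argument. Its bound does not depend on the number of sets $K_v$.

**Lemma A.4.** Let $(Y,\gamma)$ be a probability space with a finite measurable partition $\mathscr Q$. Let $K_v$, $v\in D$, be finitely many unions of cells, with $\gamma(K_v)\le\kappa$. Let $W(y)\subset D$ be a random set on $(Y,\gamma)$, independent of $\mathscr Q$, that contains each $v$ independently with probability $\delta$. Put
$$L_v=\{y\in K_v:\ v\notin W(y)\}.$$
On another probability space, let $R\subset D$ contain each $v$ independently with probability $\delta'\le\delta$. Then for every measurable $\Gamma\subset Y$,
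$$\Pr\Big\{\gamma\Big(\Gamma\setminus\bigcup_{v\in R}L_v\Big)=0\Big\}\le e^{-\gamma(\Gamma)/\kappa}.$$

*Proof.* For a cell $Q$ with $\gamma(Q)>0$, put
$$D_Q=\{v:Q\subset K_v\},\qquad \mathscr A_Q=\{a\subset D:\ \gamma(\Gamma\cap Q\cap\{W=a\})>0\}.$$
Let $F_Q$ be the event that $R\cap D_Q\subset a$ for some $a\in\mathscr A_Q$. For such an $a$, the set $\Gamma\cap Q\cap\{W=a\}$ has positive measure and misses every $L_v$ with $v\in R$. So it suffices to bound the probability that no $F_Q$ occurs.

Couple $R$ with a superset $R'$ that has the law of $W$. Then
$$\Pr(F_Q)\ge\Pr(R'\in\mathscr A_Q)=\gamma(W\in\mathscr A_Q\mid Q)\ge\gamma(\Gamma\mid Q).$$
The event $F_Q$ depends only on $R\cap D_Q$. Moreover $\sum_{Q:\,v\in D_Q}\gamma(Q)/\kappa\le1$ for each $v$. Lemma A.2 gives
$$\Pr\Big(\bigcap_QF_Q^c\Big)\le\prod_Q\big(1-\gamma(\Gamma\mid Q)\big)^{\gamma(Q)/\kappa}\le e^{-\gamma(\Gamma)/\kappa}.\qquad∎$$

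In the last two lemmas, $Y=\{0,1\}^{\mathbb N}$ and $\beta$ is an atomless Borel probability measure on $Y$. Also $(\eta_x)_{x\in\mathbb T}$ is a kernel of atomless measures on $Y$ with $\eta_x(Y)\le1$ and $\eta_x\perp\beta$.

**Lemma A.5.** Let $\mathscr Q$ be a finite Borel partition of $Y$, let $F$ be a nonempty finite set, and let $\varepsilon>0$. There is a Borel map $U:Y\to F$ that is uniform and independent of $\mathscr Q$ under $\beta$, and for which
$$\Delta(x)=\sum_{Q\in\mathscr Q}\sum_{a\in F}\Big|\eta_x(Q\cap\{U=a\})-\frac{\eta_x(Q)}{|F|}\Big|$$
satisfies $\int\Delta\,d\lambda\le\varepsilon$.

*Proof.* Identify $F$ with a cyclic group. Refine $\mathscr Q$ by the cylinders of length $n$ to a partition $\mathscr R$, and put $b_n(x)=\sum_{R\in\mathscr R}\eta_x(R)^2$. Since $\eta_x$ is atomless, $b_n(x)\to0$ boundedly.

Split each $R\in\mathscr R$ into $|F|$ Borel parts of equal $\beta$-measure, and label the parts by $F$. Add to the labels on $R$ a uniform random element of $F$, independently for different $R$. Every outcome defines a map $U$ that is uniform and independent of $\mathscr Q$ under $\beta$.

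The random variable $\eta_x(Q\cap\{U=a\})$ has mean $\eta_x(Q)/|F|$ and variance at most $b_n(x)$. So the expected value of $\int\Delta\,d\lambda$ is at most $|\mathscr Q||F|\int b_n^{1/2}\,d\lambda$, which tends to $0$. ∎

**Lemma A.6.** Let $\kappa,\varepsilon>0$. Divide $\mathbb T$ into $g$ equal half-open arcs, and let $G(x)$ be the arc containing $x$. For all sufficiently large $g$, there are clopen sets $K_G\subset Y$ such that
$$\beta(K_G)\le\kappa,\qquad\int\eta_x(Y\setminus K_{G(x)})\,dx\le\varepsilon .$$

*Proof.* By singularity and regularity, for each $x$ there is a clopen set $K$ with $\beta(K)\le\kappa$ and $\eta_x(Y\setminus K)\le\varepsilon/2$. Let $K(x)$ be the first such set in a fixed enumeration. This is a Borel function with countably many values.

Let $K_G$ be a value of largest measure on $G$. By the Lebesgue density theorem, for almost every $x$ we have $K_{G(x)}=K(x)$ for all large $g$. So the set where they differ eventually has measure at most $\varepsilon/2$. ∎

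## Appendix B: Proofs

### B.1 Proof of Theorem 2.1

Define $\Phi_i$ and $\Phi_i'$ as in Comment 2.2(ii). The laws of $(\Phi_i(X_i))_i$ and $(\Phi_i'(X_i'))_i$ agree on a generating $\pi$-system, so they are equal. Every measurable subset of $\prod_i\Omega_i$ is the preimage under $\prod_i\Phi_i$ of a measurable subset of the product of the cubes, and likewise for the realization. Hence each of the two laws has a density exactly when their common image does.

For part 2, let $f$ be the density. Put $k(x,B)=\int_Bf(x,y)\,P[X_2](dy)$ when $f(x,\cdot)$ is integrable, and $k(x,\cdot)=0$ otherwise. Fubini's theorem gives the identity of Definition 2.1. ∎

### B.2 Proof of Theorem 3.1

**Step 0. Reductions.** Dividing by $1+\nu_x(\Omega_2)$, we may assume that $\nu_x$ has mass at most one. There is a Borel map $\mathbb T\to\Omega_1$ that sends $\lambda$ to $\alpha$. By Lemma A.1(1), we may therefore assume $(\Omega_1,\alpha)=(\mathbb T,\lambda)$.

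The countable set of atoms of $\beta$ is null for every $\nu_x$, so it can be added to $S$ at the end. If $\beta$ is purely atomic, this finishes the proof. Otherwise we replace $\beta$ by its normalized atomless part. By a Borel isomorphism, we may assume $\Omega_2=Y=\{0,1\}^{\mathbb N}$.

The function $(x,y)\mapsto\nu_x\{y\}$ is Borel. Hence the atomless part $\eta_x$ of $\nu_x$ is a kernel. Steps 1–5 deal with $\eta_x$, and Step 6 deals with the atoms.

**Step 1. A sequence of scales.** Put $g_0=1$, $\mathscr G_0=\{\mathbb T\}$, $\mathscr Q_0=\{Y\}$ and $q_0=1$, and let $V_0$ be a singleton. For $k\ge1$, make the following choices in order.

(a) Choose an integer $m_k$ with
$$g_{k-1}\big(1-2^{-k-1}/g_{k-1}\big)^{m_k}\le2^{-k},\tag{1}$$
and put $M_k=3\cdot2^km_k$.

(b) Choose $\kappa_k>0$ with
$$2^{|V_{k-1}|}\,q_{k-1}^{-1}\exp\big(-16^{-k}q_{k-1}/\kappa_k\big)<1.\tag{2}$$

(c) Choose a multiple $g_k$ of $2g_{k-1}$ with $g_k\ge2^km_k$. Let $\mathscr G_k$ be the partition of $\mathbb T$ into $g_k$ equal half-open arcs, starting at $0$, and let $G_k(x)$ be the arc containing $x$. By Lemma A.6, we can take $g_k$ so large that there are sets $K_{k,G}$, $G\in\mathscr G_k$, with
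$$\beta(K_{k,G})\le\kappa_k/M_k,\qquad\int\eta_x(Y\setminus K_{k,G_k(x)})\,dx\le2^{-k}.$$
Let $V_k=\mathscr G_k^{\,m_k}$. Let $D_k$ be the family of subsets of $\mathscr G_k$ with at most $M_k$ elements. For $v\in D_k$, put $K_{k,v}=\bigcup_{G\in v}K_{k,G}$, so that $\beta(K_{k,v})\le\kappa_k$.

(d) Let $\mathscr Q_k'$ be the partition generated by $\mathscr Q_{k-1}$ and the sets $K_{k,G}$. Apply Lemma A.5 to $\mathscr Q_k'$ with $\varepsilon=2^{-k}$. This gives a map
$$\big((U_{k,v})_{v\in D_k},\ \rho_k\big):Y\to(\mathbb Z/2^{k-1}\mathbb Z)^{D_k}\times\{0,1\}^2,$$
whose error function we call $\Delta_k$. Let $\mathscr Q_k$ be the partition generated by $\mathscr Q_k'$ and this map. Let $q_k$ be the least positive $\beta$-measure of a cell of $\mathscr Q_k$.

For $v\in D_k$, put
$$L_{k,v}=K_{k,v}\setminus\{U_{k,v}=0\}.$$
For $\mathbf v=(v_k)\in\prod_kD_k$, the *reduced support* is
$$N(\mathbf v)=\liminf_{k}L_{k,v_k}.$$
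Finally, write $\rho=(\rho_k)_k=(\rho',\rho'')$, where $\rho'$ and $\rho''$ take values in $\{0,1\}^{\mathbb N}$. Under $\beta$, these are independent, and each has the coin-tossing law $\sigma$.

**Step 2. Typical points.** Call $x\in\mathbb T$ *typical* if
$$\sum_k\Big(\Delta_k(x)+\eta_x(Y\setminus K_{k,G_k(x)})\Big)<\infty .$$
The typical points form a Borel set of full measure. Each typical $x$ has two properties.

(X1) If $G_k(x)\in v_k$ for all large $k$, then $\eta_x(Y\setminus N(\mathbf v))=0$.

Indeed, for large $k$,
$$\eta_x(Y\setminus L_{k,v_k})\le\eta_x(Y\setminus K_{k,G_k(x)})+2^{1-k}+\Delta_k(x),$$
and the Borel–Cantelli lemma applies.

(X2) $\rho_*\eta_x\ll\sigma\times\sigma$.

Indeed, let $f_k$ be the density of the image of $\eta_x$ under $(\rho_1,\dots,\rho_k)$ with respect to the uniform measure, viewed as a function on the whole sequence space. Then $\|f_k-f_{k-1}\|_1\le\Delta_k(x)$. So $f_k$ converges in $L^1$, and the limit is a density of $\rho_*\eta_x$.

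Next let $(\beta_z)$ be the disintegration of $\beta$ given $\rho=z$. Under $\beta$, the sequence $(\rho_j)_{j\ge k}$ is independent of the finite algebra generated by $\mathscr Q_k'$ and the $U_{k,v}$. That algebra determines $\rho_1,\dots,\rho_{k-1}$. Hence almost every $z$ satisfies $\beta_z\{\rho=z\}=1$ and, for every $k$ and every set $C$ in that algebra,
$$\beta_z(C)=4^{k-1}\beta\big(C\cap\{\rho_j=z_j,\ j<k\}\big).$$
Call such $z$ *typical*. For typical $z$ and every $k$, this formula gives the following.

(Z1) $\beta_z(K_{k,v})\le4^k\kappa_k$.

(Z2) Under $\beta_z$, the vector $(U_{k,v})_v$ is uniform and independent of $\mathscr Q_k'$.

(Z3) Each cell of $\mathscr Q_{k-1}$ has $\beta_z$-measure either zero or at least $q_{k-1}$.

**Step 3. A cardinal and its covering property.** Call $E\subset\mathbb T$ *thin* if, for all large $k$, it is covered by $m_k$ closed arcs of length $1/g_k$. Points are thin, and thin sets are null. Let $\theta$ be the least cardinality of a family of thin sets whose union is not null. Then $\theta$ is uncountable.

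Close such a family under rational rotations. The union is then non-null and invariant, so it is thick by ergodicity. We obtain thin sets $E_\xi$, $\xi<\theta$, such that
$$\bigcup_{\xi<\theta}E_\xi\ \text{is thick},\qquad\bigcup_{\xi<\zeta}E_\xi\ \text{is null for every }\zeta<\theta.\tag{3}$$

*Claim 1. Let $\mathscr W\subset\prod_{k\ge1}V_k$ with $|\mathscr W|<\theta$. Then there are sets $J_k\subset V_k$ with $|J_k|\le2^{-k}|V_k|$ such that every $w\in\mathscr W$ satisfies $w_k\in J_k$ for infinitely many $k$.*

For $w\in\mathscr W$, let $E_w$ be the set of points that lie, for all large $k$, in the closure of one of the $m_k$ arcs listed in $w_k$. These sets are thin, so their union is null. Choose a compact set $C$ disjoint from the union, with $\lambda(C)\ge1/2$.

Call $G\in\mathscr G_k$ *good* if $\lambda(C\cap G)\ge2^{-k-1}\lambda(G)$. The arc $\mathbb T\in\mathscr G_0$ is good. Inside a good arc of $\mathscr G_{k-1}$, the good arcs of $\mathscr G_k$ have total length at least $2^{-k-1}/g_{k-1}$. In particular, good arcs exist at every level.

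Let $J_k$ consist of those tuples in $V_k$ for which some good arc of $\mathscr G_{k-1}$ contains no good arc of the tuple. By (1), $|J_k|\le2^{-k}|V_k|$.

Suppose that $w_k\notin J_k$ for all $k>k_0$. Starting from any good arc of $\mathscr G_{k_0}$, we can choose nested good arcs, the $k$th of which is listed in $w_k$. Their closures meet in a point of $C\cap E_w$. This contradiction proves Claim 1.

**Step 4. Few reduced supports do not cover.**

*Claim 2. Let $z$ be typical, let $B\subset Y$ be Borel with $\beta_z(B)>0$, and let $\mathscr V\subset\prod_kD_k$ with $|\mathscr V|<\theta$. Then $B\not\subset\bigcup_{\mathbf v\in\mathscr V}N(\mathbf v)$.*

Write $\gamma=\beta_z$. By Lusin's theorem, there is a compact set $C\subset B$, with $c=\gamma(C)>0$, on which the indicator of every cell of every $\mathscr Q_k$ is continuous. Call $Q\in\mathscr Q_k$ *good* if
$$\gamma(Q)>0\quad\text{and}\quad\gamma(C\cap Q)\ge c\,2^{-k}\gamma(Q).$$
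The cell $Y\in\mathscr Q_0$ is good. For a good cell $Q\in\mathscr Q_{k-1}$, let $\Gamma_Q$ be the union of its good subcells in $\mathscr Q_k$. By (Z3),
$$\gamma(\Gamma_Q)\ge c\,2^{-k}\gamma(Q)\ge c\,2^{-k}q_{k-1}.$$
In particular, good cells exist at every level. Fix $k_0\ge1$ with $2^{-k_0}\le c$. For $k>k_0$ we then have $\gamma(\Gamma_Q)\ge4^{-k}q_{k-1}$.

Fix $k>k_0$, and choose a map $\phi_k:D_k\to V_{k-1}$ uniformly at random. Let $J\subset V_{k-1}$ satisfy $|J|\le2^{1-k}|V_{k-1}|$. The set $\phi_k^{-1}(J)$ contains each $v$ independently with probability at most $2^{1-k}$. By (Z1) and (Z2), Lemma A.4 applies with
$$\mathscr Q=\mathscr Q_k',\qquad W(y)=\{v:U_{k,v}(y)=0\},\qquad\delta=2^{1-k},\qquad\kappa=4^k\kappa_k .$$
It shows that the sets $L_{k,v}$ with $\phi_k(v)\in J$ cover $\Gamma_Q$ up to a null set with probability at most $\exp(-16^{-k}q_{k-1}/\kappa_k)$.

There are at most $2^{|V_{k-1}|}$ sets $J$ and at most $q_{k-1}^{-1}$ good cells $Q$. By (2), some $\phi_k$ avoids all these events. Fix such a map. Each $L_{k,v}$ is a union of cells of $\mathscr Q_k$, so we obtain:

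(∗) For every $J\subset V_{k-1}$ with $|J|\le2^{1-k}|V_{k-1}|$, every good cell of $\mathscr Q_{k-1}$ contains a good cell of $\mathscr Q_k$ that is disjoint from all $L_{k,v}$ with $\phi_k(v)\in J$.

The maps $\phi_k$ depend on $C$ and $z$, but not on $\mathscr V$. To each $\mathbf v\in\mathscr V$, associate the sequence $w_{k-1}=\phi_k(v_k)$, $k>k_0$, with arbitrary earlier entries. Apply Claim 1 to these sequences to obtain sets $J_k$.

Start from a good cell of $\mathscr Q_{k_0}$ and use (∗) with $J=J_{k-1}$ at each level. This gives nested good cells $Q_k$. The sets $C\cap Q_k$ are compact, nonempty and decreasing, so they have a common point $y$. For every $\mathbf v\in\mathscr V$, there are infinitely many $k$ with $\phi_k(v_k)\in J_{k-1}$, and $y\notin L_{k,v_k}$ for each of them. Hence $y\notin N(\mathbf v)$, and Claim 2 follows.

**Step 5. The atomless part.** We first enlarge the thin sets slightly, to leave room for Step 6.

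Let $Y_0$ be the countable set of atoms of the measure $\int\nu_x\,dx$. Let $H(x)$ be the countable set of atoms of $\nu_x$ outside $Y_0$. The set
$$\Xi=\{(x,x'):H(x)\cap H(x')\ne\emptyset\}=\{(x,x'):\nu_{x'}(H(x))>0\}$$
is Borel. It is null, because each of its sections is null.

Take independent $u_k$, uniform on $[0,1/g_k]$, and put $s(b)=\sum_kb_ku_k$ for $b\in\{0,1\}^{\mathbb N}$. Let $t$ be uniform on $\mathbb T$ and independent of the $u_k$. For $b\ne b'$, the pair $(t+s(b),\,t+s(b'))$ has an absolutely continuous law on $\mathbb T^2$. By Fubini's theorem, we can fix $(u_k)$ so that
$$\{(b,b'):(t+s(b),\,t+s(b'))\in\Xi\}\ \text{is }\sigma\times\sigma\text{-null for almost every }t.\tag{4}$$

The range $\Sigma$ of $s$ is covered by $2^k$ closed arcs of length $1/g_k$. So for large $k$, the set $E_\zeta+\Sigma$ is covered by $2^km_k$ closed arcs of length $2/g_k$, and hence by at most $M_k$ members of $\mathscr G_k$. Choose $\mathbf v^\zeta\in\prod_kD_k$ such that $v_k^\zeta$ covers $E_\zeta+\Sigma$ for all large $k$.

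Let $\pi:\{0,1\}^{\mathbb N}\to\mathbb T$ be binary expansion. Define
$$T'=\Big\{x\in\bigcup_{\zeta<\theta}(E_\zeta+\Sigma):\ x\text{ is typical}\Big\},$$
$$S'=\bigcup_{\xi<\theta}\Big(\{y:\pi(\rho'(y))\in E_\xi\}\setminus\bigcup_{\zeta\le\xi}N(\mathbf v^\zeta)\Big).$$

Let $x\in T'$, say $x\in E_\zeta+\Sigma$. The terms of $S'$ with $\xi\ge\zeta$ miss $N(\mathbf v^\zeta)$, so their union is $\eta_x$-null by (X1). The terms with $\xi<\zeta$ lie in the preimage of $\bigcup_{\xi<\zeta}E_\xi$ under $\pi\circ\rho'$. This preimage is $\eta_x$-null by (3) and (X2). Therefore
$$\eta_x(S')=0\qquad\text{for every }x\in T'.\tag{5}$$

*Claim 3. Every Borel set $B\subset Y$ with $\beta(B)>0$ contains $\mathfrak c$ points of $S'$.*

The typical $z=(z',z'')$ with $\beta_z(B)>0$ form a set of positive measure. By Fubini's theorem, (3) and Lemma A.1(2), there are $\xi<\theta$ and $z'\in\pi^{-1}(E_\xi)$ whose section of this set has positive measure. That section has $\mathfrak c$ elements $z''$.

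For each of them, apply Claim 2 to $B\cap\{\rho=(z',z'')\}$ and $\mathscr V=\{\mathbf v^\zeta:\zeta\le\xi\}$. This gives a point of $B\cap S'$. Different $z''$ give different points, which proves Claim 3.

*Claim 4. Let $C\subset\mathbb T$ be Borel with $\lambda(C)>0$, and let $F\subset Y$ with $|F|<\mathfrak c$. Then there is $x\in C\cap T'$ with $H(x)\cap F=\emptyset$.*

We may assume that all points of $C$ are typical. Put $C_t=\{b:t+s(b)\in C\}$. Since $\int\sigma(C_t)\,dt=\lambda(C)>0$, property (3) gives a point $t\in\bigcup_\xi E_\xi$ for which $\sigma(C_t)>0$ and the set in (4) is null.

Apply Lemma A.3 to the normalized restriction of $\sigma$ to $C_t$. It gives $\mathfrak c$ elements $b\in C_t$ for which the sets $H(t+s(b))$ are pairwise disjoint. One of these sets misses $F$, and the corresponding point $t+s(b)$ lies in $C\cap T'$. This proves Claim 4.

**Step 6. The atoms.** Enumerate as $(C_\iota,B_\iota)$, $\iota<\mathfrak c$, all pairs of Borel sets with $\lambda(C_\iota)>0$ and $\beta(B_\iota)>0$. By Claims 4 and 3, we can recursively choose
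$$x_\iota\in C_\iota\cap T'\quad\text{with}\quad H(x_\iota)\cap\{y_{\iota'}:\iota'<\iota\}=\emptyset,$$
$$y_\iota\in(B_\iota\cap S')\setminus\Big(Y_0\cup\bigcup_{\iota'\le\iota}H(x_{\iota'})\Big).$$
The sets $T=\{x_\iota:\iota<\mathfrak c\}$ and $S=\{y_\iota:\iota<\mathfrak c\}$ are thick. For $x\in T$, the set $S$ contains no atom of $\nu_x$, and $\eta_x(S)=0$ by (5). Hence $\nu_x(S)=0$. ∎

### B.3 Proof of Corollary 3.1

If $\nu$ is singular, apply Theorem 3.1 with $\nu_t=\nu(\,\cdot-t)$, taking $\alpha$ and $\beta$ to be standard Gaussian measure. This measure has the same thick sets as Lebesgue measure.

Conversely, a Borel set containing a set of full outer measure is conull. If $\nu$ has a nonzero absolutely continuous part, every conull set has positive $\nu$-measure. So no $S-t$ is $\nu$-null. ∎

### B.4 Proof of Theorem 4.1

We may assume that $\Omega_1$ and $\Omega_2$ are both Polish or both cubes. In the general case we first pass to cubes by Comment 2.2(ii); the construction below keeps the coordinate events as generators, so it gives a realization of the original pair.

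Let $\mu=P[X_1,X_2]$, with marginals $\alpha$ and $\beta$. By the Lebesgue decomposition, there is a measurable set $N$ with
$$(\alpha\times\beta)(N)=0,\qquad\mu|_{N^c}\ll\alpha\times\beta .$$

Choose maps $r_i:\Omega_i\to Y_i$ into Polish spaces with the following two properties:

- $N=(r_1\times r_2)^{-1}(N^0)$ for a Borel set $N^0$;
- the regular conditional law of $r_2(X_2)$ given $X_1$ has the form $p(r_1(X_1),\cdot)$ for a Borel kernel $p$.

In the Polish case, take the identity maps. For cubes, take projections onto countably many coordinates, choosing $r_2$ first. This is possible because $N$ depends on countably many coordinates, and the conditional law is determined by countably many measurable functions.

Put $\beta^0=(r_2)_*\beta$. For $w\in Y_1$, let $N_w^0$ be the section of $N^0$, and define
$$\nu_w=p(w,\ \cdot\cap N_w^0)\quad\text{if }\beta^0(N_w^0)=0,\qquad\nu_w=0\quad\text{otherwise}.$$
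The first case holds for almost every $w$. Theorem 3.1 gives thick sets $T\subset Y_1$ and $S\subset Y_2$ with $\nu_w(S)=0$ for all $w\in T$.

Put $\Omega_2'=r_2^{-1}(S)$. By Lemma A.1(2), the set $\Omega'=\Omega_1\times\Omega_2'$ is thick for $\mu$. Equip it with the trace $\sigma$-field $\mathscr F'$ and the induced probability $P'$. The coordinate maps $X_1',X_2'$ form a realization.

If $P'[X_1',X_2';A]$ has a density, the kernel exists by Theorem 2.1. Conversely, suppose that $k$ is a version of $P'[X_2',A\,|\,X_1']$. For Borel $B\subset Y_2$, define
$$\bar k(x,B)=k\big(x,\ \Omega_2'\cap r_2^{-1}(B)\big).$$
For every $x$, this measure vanishes on Borel sets disjoint from $S$.

Compare the defining identities of $k$ and $p$ on a countable generating algebra. By the monotone class theorem, there is a measurable $\alpha$-null set outside which
$$\bar k(x,\cdot)\le p(r_1(x),\cdot)\quad\text{and}\quad\beta^0\big(N^0_{r_1(x)}\big)=0.\tag{6}$$

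Let $h(x)=\bar k\big(x,N^0_{r_1(x)}\big)$. This function is measurable. The identity of Definition 2.1 extends from rectangles to the product $\sigma$-field, so $\int h\,d\alpha=P'(A\cap N)$.

Suppose that $x$ satisfies (6) and $w=r_1(x)\in T$. Choose a Borel set $B\supset S$ with $\nu_w(B)=0$. Then
$$h(x)=\bar k(x,N_w^0\cap B)\le p(w,N_w^0\cap B)=\nu_w(B)=0 .$$
The set $r_1^{-1}(T)$ is thick by Lemma A.1(2). Hence $h=0$ almost everywhere, and $P'(A\cap N)=0$.

Finally, let $M\subset\Omega_1\times\Omega_2$ be measurable, and suppose that $M\cap\Omega'$ is null for $P'[X_1']\times P'[X_2']$. Then $(\alpha\times\beta)(M)=0$, and so
$$P'(A\cap M)\le P'(A\cap N)+\mu(M\setminus N)=0 .$$
Thus $P'[X_1',X_2';A]$ has a density. ∎

### B.5 Proof of Corollary 4.1

Assume 1. By Theorem 2.1(1), every realization has a density. By Fubini's theorem, $X'_{I_1\cup I_2}$ then has a density $f$ with respect to the product of its one-variable marginals. The function $f$ vanishes almost everywhere on the set where its $I_1$-marginal or its $I_2$-marginal vanishes. Therefore
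$$P'[X'_{I_1},X'_{I_2}]\ll P'[X'_{I_1}]\times P'[X'_{I_2}],$$
and Theorem 2.1(2) gives 2. Clearly 2 implies 3.

Suppose that 1 fails. Pass to cubes by Comment 2.2(ii). For some $j\ge2$,
$$P[X_1,\dots,X_j]\not\ll P[X_1,\dots,X_{j-1}]\times P[X_j],$$
since otherwise induction on $j$ would give 1.

Apply the construction of B.4 to the pair $\big((X_1,\dots,X_{j-1}),X_j\big)$. It changes only the $j$th state space, replacing it by $r_2^{-1}(S)$. By Lemma A.1(2), the product of all $n$ spaces, with this one replacement, is thick for $P[X_I]$. It therefore carries a realization of $X_I$. By Theorem 4.1 with $A=\Omega'$, the kernel $P'[X_j'|X_1',\dots,X_{j-1}']$ does not exist in this realization. So 3 fails. ∎
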